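\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{booktabs}
\usepackage{float}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\CV}{\widehat{\mathrm{CV}}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Cross-Validation on Panel Data Under Distributional Drift:\\ Minimax Rates Beyond the Cube Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a distribution moves by at most $L$ per period in total variation, and we draw $B$ independent observations per period. On a long record with $L \le d/B \le 1/L$, a class of VC dimension $d$ can be learned to excess risk of order $(dL/B)^{1/3}$, and no better. We show that observing the same units again, within the same budget, can beat this rate by a polynomial factor. We assume that the learner chooses whom to observe, and that a unit's states $k$ periods apart differ with probability at most $G(k)$, where $G(k)$ is nondecreasing and $G(k)/k$ is nonincreasing. For $B \ge 3$, every such $G$, and every H\"older drift condition, we determine the minimax excess risk up to a factor that depends only on the H\"older exponent. The risk is that of the worst deployment date in the second half of the record, and the lower bound covers designs that react to the data. For $G(k) = \min\{Lk, 1\}$ the cube root becomes $\sqrt{dL/B}\,\log(eB/(dL))$, and the logarithm cannot be removed. An optimal score weights a long stretch of the record equally and corrects it with signed weights on re-interviews at doubling gaps. A version that knows neither the drift nor $G$ loses only logarithmic factors. For Lipschitz convex losses on a ball, with $B$ at least logarithmic in the length of the record, stochastic gradient descent on the same design attains the optimal rate with no dependence on dimension.
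\end{abstract}

\section{Introduction}\label{sec:intro}

Old data is plentiful and out of date, and new data is current and scarce. The standard methods for learning under drift compromise between the two by choosing a window or a set of weights. For cross-validation, \citet{baranovski2026} describes the compromise through the fold weights. Equal weights have the least noise and a large drift term, and the last fold alone has the reverse.

With independent observations the best compromise is known. If the distribution moves by $L$ per period in total variation, the minimax excess risk for VC dimension $d$ and one observation per period is of order $(dL)^{1/3}$ \citep{barve1997, long1999}. But many records are panels, in which the same households, borrowers, or patients appear more than once. \citet{baranovski2026} leaves panels open, since they break the concentration arguments, and in an application to the Current Population Survey keeps only the first of each household's two interviews.

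We ask what the best possible deployment risk is when the learner may go back to units it has seen. The dependence turns out to be useful. A second interview measures change directly, and when most units have not changed it does so with very little noise. We keep the H\"older drift condition of \citet{baranovski2026} and add a bound $G(k)$ on \emph{churn}, the probability that a unit's states $k$ periods apart differ. The learner has $B \ge 3$ interviews per period, and a re-interview costs as much as a new unit. The choice $G \equiv 1$ assumes nothing about churn.
\begin{enumerate}
    \item We give a design and a score whose drift term is that of a short window, and whose noise is that of equal weights plus a term that depends on the churn through $\sum_j \sqrt{G(2^j)/2^j}$ (Theorem~\ref{thm:upper}).
    \item For binary classification with any VC class, any H\"older exponent $\alpha$, and any $G$ with $G(k)$ nondecreasing and $G(k)/k$ nonincreasing, this bound is minimax up to a factor of order $1/\alpha$ (Theorem~\ref{thm:minimax}). The risk is taken at the worst date in the second half of the record. The lower bound holds for all designs, including those that decide whom to interview from earlier answers.
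    \item One design and one rule attain the rate up to logarithmic factors without knowing $L$, $\alpha$, or $G$. They also give a confidence band for the current risks that is valid under arbitrary drift (Theorem~\ref{thm:adaptive}).
    \item For Lipschitz convex losses on a ball, and $B$ at least logarithmic in the length of the record, one pass of stochastic gradient descent attains the rate for $d = 1$ in every dimension (Theorem~\ref{thm:convex}).
\end{enumerate}
To see the size of the gain, let churn obey the same bound $Lk^\alpha$ as drift, let the record be long, and put $\Delta = L(d/B)^\alpha$, with $L \le d/B \le L^{-1/\alpha}$. The minimax rate falls from $\Delta^{1/(1+2\alpha)}$ without re-interviews to
\[
    \Delta^{1/(1+\alpha)} \quad \text{if } \alpha < 1, \qquad\qquad \Delta^{1/2}\log(e/\Delta) \quad \text{if } \alpha = 1.
\]
Up to the logarithm, the last rate is the one \citet{long1999} obtains from independent observations when the labels are free of noise. We make no assumption on label noise beyond the bound on churn.

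Section~\ref{sec:setup} gives the model, Section~\ref{sec:cv} the design and the score, Section~\ref{sec:results} the main theorems, Section~\ref{sec:apps} their applications, and Section~\ref{sec:future} what remains open. The appendix has a table of notation and the longer proofs.

\subsection{Related Work}\label{sec:related}

\paragraph{Learning under drift.}
The total variation model is due to \citet{bartlett1992}. \citet{long1999} proves the cube-root upper bound and \citet{barve1997} the matching lower bound. \citet{mohri2012} extend the upper bound to general classes, and \citet{mazzetto2023} and \citet{han2024} choose the window from the data. \citet{baranovski2026} weights validation folds, and \citet{brock2026} weight the training objective. \citet{besbes2015} find the same cube root in stochastic convex optimization. \citet{gafni2026} reuse old observations when a regime recurs. None of these procedures observes a unit twice by design, and our gain needs no recurrence.

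\paragraph{Repeated surveys.}
That a matched sample improves the estimate of a current mean is classical \citep{jessen1942, patterson1950}; see \citet[Chapter~12]{cochran1977}. That theory studies the variance of linear unbiased estimators of a mean under a given correlation structure. We study excess risk over a class of predictors, allow the bias that a drift condition makes worthwhile, and bound all procedures and designs from below. A fixed budget of probes against a changing input also appears in the evolving-data model of \citet{anagnostopoulos2011}, for sorting and selection.

\paragraph{Multilevel estimation.}
Our score is a telescoping sum of coupled differences. This device, and the square-root allocation of effort across levels, come from multilevel Monte Carlo \citep{heinrich2001, giles2008}, and we draw the level at random as \citet{rhee2015} do. Here the levels are time windows and the coupling is supplied by the units themselves. The lower bound starts from Assouad's method \citep[see][]{tsybakov2009}. The new work in it is a population of binary trajectories with prescribed churn on which each interview, however it is chosen, is worth only a bounded number of time scales.

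\section{Setup}\label{sec:setup}

Data is collected in periods $1, \ldots, T$, with $T \ge 4$. A unit has a state $Z_t = (X_t, Y_t)$ in each period, in a standard Borel space $\mathcal{Z}$. A \emph{population} is a law for the trajectory $(Z_1, \ldots, Z_{T+1})$, and $P_t$ is the law of $Z_t$. A predictor $f$ has loss $\ell(f, z)$ and risk $R_t(f) = \E_{P_t}[\ell(f, Z)]$. We write $a \wedge b = \min\{a, b\}$, and $c$ and $C$ for positive absolute constants.

\subsection{Sampling, Drift, and Churn}

\begin{description}
    \item[Assumption 1 (Panel Sampling).] There is an unlimited supply of units, whose trajectories are independent draws from the population. In each period the learner makes at most $B$ interviews. An interview selects a unit, new or already seen, and reveals its state in that period.

    \item[Assumption 2 (H\"older Drift).] For some $L > 0$ and $\alpha \in (0,1]$, $\dTV(P_t, P_{t'}) \le L|t-t'|^\alpha$ for all $t, t'$.

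    \item[Assumption 3 (Churn).] For some $G : \{1, 2, \ldots\} \to (0,1]$, with $G(k)$ nondecreasing and $G(k)/k$ nonincreasing, $P(Z_t \ne Z_{t'}) \le G(|t-t'|)$ for all $t \ne t'$.
\end{description}

Drift is the net change of the population and churn is the gross change. The trajectories need not be Markov, stationary, or mixing. By the coupling inequality,
\[
    \dTV(P_t, P_{t'}) \;\le\; D(|t-t'|), \qquad D(k) = Lk^\alpha \wedge G(k).
\]
The function $D$ is nondecreasing and $D(2k) \le 2D(k)$.

\begin{remark}[The two extremes]\label{rem:extremes}
With $G \equiv 1$ a unit's states may be independent over time, and then a re-interview is just another independent draw. At the other end, take $\alpha = 1$ and $G(k) = Lk \wedge 1$. Chaining maximal couplings of consecutive periods shows that every path $P_1, \ldots, P_{T+1}$ allowed by Assumption~2 arises from a population with this churn. So in this case Assumption~3 restricts how the units move, and not which paths of distributions are possible.
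\end{remark}

\subsection{Hypothesis Classes}

Let $\F$ be a class of predictors. We take it to be countable, so that suprema are measurable, and assume that the minimizers below exist.

\begin{description}
    \item[Assumption 4 (Bounded Loss).] The loss takes values in $[0,1]$.

    \item[Assumption 5 (Statistical Complexity).] There is $C_\F \ge 1$ such that for all $n$, all $z_1, \ldots, z_n \in \mathcal{Z}$, and all $w \in \mathbb{R}^n$,
    \[
        \E \sup_{f \in \F} \Bigl| \sum_{r=1}^n \varepsilon_r w_r \ell(f, z_r) \Bigr| \;\le\; C_\F \|w\|_2,
    \]
    where the $\varepsilon_r$ are independent uniform signs.
\end{description}

For $J$ predictors one can take $C_\F = \sqrt{2\log(2J)}$. For the zero-one loss and VC dimension $d$ one can take $C_\F = C\sqrt{d}$, by Dudley's entropy integral and the uniform covering bound for VC classes \citep[Chapters~2.2 and~2.6]{vdv1996}.

\subsection{Deployment Risk and the Minimax Risk}

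A \emph{design} is any rule, possibly randomized, that picks each unit to interview from everything seen so far. A \emph{procedure} is a design together with predictors $\hat f_t$, not necessarily in $\F$, computed at the end of period $t$ and deployed in period $t+1$. The excess deployment risk and the minimax risk are
\[
    \mathcal{E}_t = R_{t+1}(\hat f_t) - \min_{f \in \F} R_{t+1}(f),
    \qquad
    \mathfrak{M} = \inf_{\text{procedures}}\; \sup_{\text{populations}}\; \max_{T/2 \le t \le T} \E[\mathcal{E}_t],
\]
where the supremum is over populations that satisfy Assumptions~2 and~3 with given $L$, $\alpha$, and $G$. The maximum over $t$ means that one design must serve every deployment date, as it must for a model that stays in service.

\section{Panel Cross-Validation}\label{sec:cv}

Let $B \ge 3$ and $b = \lfloor B/3 \rfloor$, and let $m$ be the integer with $T/4 < 2^m \le T/2$. The design has a base level $i \in \{0, \ldots, m\}$ and positive probabilities $q_i, \ldots, q_{m-1}$ that sum to one. Each period $s$ has $b$ slots, and slot $(s,u)$ makes three interviews.
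\begin{enumerate}
    \item It interviews a new unit that is never seen again. Call its state $Z^\circ_{s,u}$.
    \item It interviews a second new unit, the \emph{entrant} of the slot.
    \item It draws a level $j = j_{s,u}$ with probability $q_j$, independently of everything else, and re-interviews the entrant of slot $(s - 2^j, u)$. Call that unit's state at entry $Z^-_{s,u}$ and its state now $Z^+_{s,u}$.
\end{enumerate}
The third interview is skipped if $s \le 2^j$. If $i = m$ there are no re-interviews, and the weights below are zero. On average an entrant is re-interviewed at most once.

At the end of a period $t \ge T/2$, a slot with level $j$ gets the weight and the slot score
\[
    w_{s,u} = \frac{2^{m-j-1}}{q_j}\, \one\{s > t - 2^j\},
    \qquad
    \xi_{s,u}(f) = \ell(f, Z^\circ_{s,u}) + w_{s,u}\bigl(\ell(f, Z^+_{s,u}) - \ell(f, Z^-_{s,u})\bigr).
\]
A re-interview at gap $2^j$ therefore counts for $2^j$ periods and is then dropped. Since $t \ge 2^{j+1}$, a skipped interview has weight zero. The panel score and the selected predictor are
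\[
    \CV_t(f) = \frac{1}{b\,2^m} \sum_{s = t - 2^m + 1}^{t}\; \sum_{u=1}^{b} \xi_{s,u}(f),
    \qquad
    \hat f_t \in \arg\min_{f \in \F} \CV_t(f).
\]
Without the re-interviews this is the equal-weight average over the last $2^m$ periods. Each re-interview adds the unit's new loss and subtracts its old one, so it has no effect unless the unit has changed. For the zero-one loss, a negative weight acts as a positive weight on the opposite label, and $\hat f_t$ is one weighted empirical risk minimization.

\section{Main Results}\label{sec:results}

All the bounds use the same quantities. For $0 \le j < m$, $0 \le i \le m$, and $v > 0$, let
\[
    a_j = \frac{G(2^j)}{2^j},
    \qquad
    \Sigma_i = \sum_{j=i}^{m-1} \sqrt{a_j},
    \qquad
    I_i = 2^{-m/2} + \Sigma_i,
\]
\begin{equation}\label{eq:phi}
    \Phi(v) = 1 \wedge \min_{0 \le i \le m} \bigl\{ D(2^i) + \sqrt{v}\, I_i \bigr\}.
\end{equation}
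By Assumption~3 the $a_j$ are nonincreasing.

\subsection{The Score}

Fix $t \ge T/2$. Let $\bar R_j = 2^{-j} \sum_{s = t - 2^j + 1}^{t} R_s$ be the average risk over the last $2^j$ periods, and let $W_{s,u} = w_{s,u} \one\{Z^+_{s,u} \ne Z^-_{s,u}\}$. Replacing $w_{s,u}$ by $W_{s,u}$ leaves the slot score unchanged.

\begin{lemma}[Slot scores]\label{lem:score}
Under Assumptions~1, 3, and~4, for the slots with $t - 2^m < s \le t$:
\begin{enumerate}
    \item[\textup{(a)}] The data that enter the different slot scores are independent.
    \item[\textup{(b)}] $\E[\CV_t(f)] = \bar R_i(f)$ for every $f$.
    \item[\textup{(c)}] $\sum_s \E[W_{s,u}^2] \le 4^{m-1} \sum_{j=i}^{m-1} a_j/q_j$ for every $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
The score of slot $(s,u)$ is a function of its one-time unit, its level, and the entrants of the slots $(s - 2^j, u)$ for those $j$ with $t - s < 2^j$. Such an entrant arrived $t - s + 2^j \in [2^j, 2^{j+1})$ periods before $t$. This age determines $j$ and then $s$, so no entrant can enter two slot scores. This proves (a).

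For (b), the one-time units contribute $\bar R_m$ to the mean, and level $j$ contributes
\[
    \frac{1}{2^{j+1}} \sum_{s = t - 2^j + 1}^{t} (R_s - R_{s - 2^j}) = \bar R_j - \bar R_{j+1}.
\]
The sum telescopes to $\bar R_i$. For (c), level $j$ has nonzero weight in $2^j$ periods. In each it is drawn with probability $q_j$, and the unit has changed with probability at most $G(2^j)$. So level $j$ contributes at most $2^j q_j G(2^j)\, 4^{m-j-1}/q_j^2 = 4^{m-1} a_j/q_j$.
\end{proof}

\subsection{Upper Bound}

\begin{theorem}[Upper Bound on Excess Deployment Risk]\label{thm:upper}
Let Assumptions~1--5 hold and $B \ge 3$. Run the procedure of Section~\ref{sec:cv} with any base level $i$ and with $q_j = \sqrt{a_j}/\Sigma_i$. Then for every $t$ with $T/2 \le t \le T$,
\begin{equation}\label{eq:upper}
\boxed{\;
    \E[\mathcal{E}_t] \;\le\; 2D(2^i) + \frac{4C_\F}{\sqrt{b}} \Biggl( 2^{-m/2} + \sum_{j=i}^{m-1} \sqrt{\frac{G(2^j)}{2^j}} \Biggr).
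\;}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
By Lemma~\ref{lem:score}(b), the score has the bias of a window of $2^i$ periods. After symmetrization, only the one-time units and the units that changed contribute noise. Appendix~\ref{app:upper} has the details.
\end{proof}

A plain window of $2^i$ periods has the same drift term and a noise factor $2^{-i/2}$. For $G \equiv 1$ the bracket in \eqref{eq:upper} is of that order, so only a constant is lost. As the churn goes to zero, the bracket falls to $2^{-m/2}$, the noise factor of equal weights. With $i = 0$ the score is exactly unbiased for the risk in the latest period.

\subsection{Minimax Rate}

\begin{theorem}[Minimax Excess Deployment Risk]\label{thm:minimax}
Let $\F$ be a class of binary classifiers with VC dimension $d \ge 1$, under the zero-one loss. For all $B \ge 3$, $T \ge 4$, $L > 0$, $\alpha \in (0,1]$, and $G$ as in Assumption~3,
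\begin{equation}\label{eq:minimax}
\boxed{\;
    c\,\alpha\, \Phi(d/B) \;\le\; \mathfrak{M} \;\le\; C\, \Phi(d/B).
\;}
\end{equation}
Over the same populations, a procedure that never interviews a unit twice has worst-case risk at least $c\,\bigl(D(k) \wedge \sqrt{d/(Bk)}\bigr)$ for every integer $1 \le k \le T$.
\end{theorem}

\begin{proof}[Proof sketch]
The upper bound is Theorem~\ref{thm:upper} at the best $i$. For the lower bound, the mean label at each of $d$ shattered points is a sum of orthogonal bumps with random signs, at many time scales. An interview at gap $g$ says little about a bump much longer than $g$, which barely moves in that time. It also says little about a much shorter bump, which is hidden by the churn accumulated over the gap. So each interview is worth only a bounded number of scales, and the budget must be divided among them. This produces the sum of square roots in $\Sigma_i$.

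Designs that react to the data need care. If the churn came from a fixed minority of frequent movers, a design could find and follow them. We therefore expose every unit to the same rare shocks, with durations chosen to fit $G$. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

Thus no design improves on that of Section~\ref{sec:cv} by more than a factor of order $1/\alpha$ in the worst case. This includes following some units for many periods and choosing re-interviews according to past answers.

\subsection{Unknown Drift and Churn}\label{sec:adaptive}

Theorem~\ref{thm:upper} uses $G$ to set the $q_j$, and the best $i$ depends on $L$ and $\alpha$. Without this knowledge, run the design with base level $0$ and $q_j = 1/m$. For $j < m$, let $U_j(f)$ be the sum of $\ell(f, Z^+_{s,u}) - \ell(f, Z^-_{s,u})$ over the slots with level $j$ and $t - 2^j < s \le t$, and let $N_j$ count those of them whose unit has changed. Let $U_m(f)$ be the sum of $\ell(f, Z^\circ_{s,u})$ over the last $2^m$ periods, and $N_m = b2^m$. Put $\gamma_j = m/(b2^{j+1})$ for $j < m$ and $\gamma_m = 1/(b2^m)$. For $\delta \in (0,1)$, an absolute constant $C_0$, and $0 \le i \le m$, define
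\[
    \Lambda = C_\F^2 + \log\frac{3(m+1)}{\delta},
    \qquad
    \CV^{(i)} = \sum_{j=i}^{m} \gamma_j U_j,
    \qquad
    V_i = C_0 \sum_{j=i}^{m} \gamma_j \sqrt{\Lambda(N_j + \Lambda)}.
\]
The width $V_i$ depends on the data only through the counts of changed units. We choose among the scores by the rule of \citet{goldenshluger2008}, in the form used by \citet{han2024}. With $\|\cdot\|$ the supremum over $\F$, let $\hat\imath$ minimize
\[
    V_i + \max_{i' \le i} \bigl( \|\CV^{(i)} - \CV^{(i')}\| - V_i - V_{i'} \bigr)_+ ,
\]
and let $\hat f_t$ minimize $\CV^{(\hat\imath)}$.

\begin{theorem}[Unknown Drift and Churn]\label{thm:adaptive}
Let Assumptions~1, 4, and~5 hold, let $B \ge 3$, and fix $t$ with $T/2 \le t \le T$. For a suitable absolute constant $C_0$ and every population, with probability at least $1 - \delta$,
\begin{equation}\label{eq:adaptive}
\boxed{\;
    \|\CV^{(0)} - R_t\| \le V_0
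    \qquad \text{and} \qquad
    \mathcal{E}_t \le C\, \Phi(m\Lambda/b),
\;}
\end{equation}
where the second bound holds for every $(L, \alpha, G)$ with which the population satisfies Assumptions~2 and~3.
\end{theorem}

The proof is in Appendix~\ref{app:adaptive}. Since $\Phi(\lambda v) \le \sqrt{\lambda}\,\Phi(v)$ for $\lambda \ge 1$, the second bound exceeds $\Phi(C_\F^2/b)$ by a factor of order at most $\sqrt{\log T \cdot \log(3(m+1)/\delta)}$. The first bound is a confidence band for the current risk of every predictor, and it needs no condition on drift or churn.

\section{Applications}\label{sec:apps}

\subsection{H\"older Churn}\label{sec:rates}

Write $v = d/B$ and suppose $L \le v \le L^{-1/\alpha}$. Table~\ref{tab:rates} evaluates $\Phi(v)$ for $T$ large enough in terms of the other parameters. When $\alpha = 1$ it suffices that $T \ge 1/L$.

\begin{table}[H]
\centering
\caption{Minimax excess deployment risk on a long record, up to factors that depend only on $\alpha$.}
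\label{tab:rates}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
Drift exponent & Churn $G(k)$ & Minimax risk \\
\midrule
$\alpha \le 1$ & $1$ & $(Lv^\alpha)^{1/(1+2\alpha)}$ \\
$\alpha < 1$ & $Lk^\alpha \wedge 1$ & $(Lv^\alpha)^{1/(1+\alpha)}$ \\
$\alpha = 1$ & $Lk \wedge 1$ & $\sqrt{vL}\, \log\bigl(e/(vL)\bigr)$ \\
$\alpha = 1$ & $Hk \wedge 1$, with $L \le H \le (L^2/v)^{1/3}$ & $\sqrt{vH}\, \log\bigl(eL^2/(vH^3)\bigr)$ \\
\bottomrule
\end{tabular}
\end{table}

To check the table, put $k = 2^i$. In the first row $I_i$ is of order $k^{-1/2}$, and the best $k$ is of order $(v/L^2)^{1/(1+2\alpha)}$. In the second, $\Sigma_i$ is a geometric sum of order $\sqrt{Lk^{\alpha-1}}$, and the best $k$ is of order $(v/L)^{1/(1+\alpha)}$. In the fourth, every scale between $k$ and $1/H$ contributes $\sqrt{H}$. So we minimize $Lk + \sqrt{vH}\log(e/(Hk))$ over $k \le 1/H$, and the minimum is at $k = \sqrt{vH}/L$. The third row is the case $H = L$.

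In all four rows $D(k) = Lk^\alpha \wedge 1$. By the last claim of Theorem~\ref{thm:minimax}, a procedure without re-interviews is held to the rate of the first row in each of them. The fourth row shows that the gain does not require churn to be as small as drift. At $v = 1$, re-interviews improve the order of the risk whenever $H/L^{2/3} \to 0$.

\subsection{Selecting Among Trained Models}\label{sec:selection}

Suppose $J$ configurations are fitted, by any methods, on units kept apart from those used for the score. Given the training data, the $J$ fits form a fixed class, so Theorems~\ref{thm:upper} and~\ref{thm:adaptive} apply with $C_\F = \sqrt{2\log(2J)}$. Because the split is by unit and not by time, the score evaluates the models that will be deployed. The selection error is then at most of order $\Phi(\log J/B)$. For $J \ge 2$ this cannot be improved in general, up to the factor $\alpha$, by Theorem~\ref{thm:minimax} with $d = \lfloor \log_2 J \rfloor$.

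\begin{remark}[Small changes]
A continuous outcome such as a wage changes in every period, though often by little. For $J$ predictors, Theorem~\ref{thm:upper} still holds, with $L2^{i\alpha}$ in place of $D(2^i)$, if $G(k)$ bounds only $\E \max_f (\ell(f, Z_{s+k}) - \ell(f, Z_s))^2$. In Appendix~\ref{app:upper}, apply the maximal inequality for $J$ Rademacher sums directly to the loss differences.
\end{remark}

\subsection{Convex Losses}\label{sec:convex}

The negative weights make the score nonconvex even when the loss is convex. Its mean $\bar R_i$ is still convex, and that is enough for stochastic gradient descent on the slot scores.

\begin{theorem}[Convex Losses]\label{thm:convex}
Let Assumptions~1--3 hold. Let $\F$ be the Euclidean unit ball in any dimension, and let $\ell(\cdot, z)$ be convex and $1$-Lipschitz, with finite risks. Suppose $b \ge \max\{8,\, 3\log T\}$. With the design of Theorem~\ref{thm:upper}, for each $t$ with $T/2 \le t \le T$, at most $BT$ projected stochastic gradient steps give a predictor with
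\[
    \E[\mathcal{E}_t] \;\le\; 4D(2^i) + 6 I_i/\sqrt{b}.
\]
At the best $i$, $\E[\mathcal{E}_t] \le C\,\Phi(1/B)$. There is a linear loss for which $\mathfrak{M} \ge c\,\alpha\,\Phi(1/B)$.
\end{theorem}

The algorithm and the proof are in Appendix~\ref{app:convex}. The proof uses neither Assumption~5 nor countability of $\F$.

\section{Future Work}\label{sec:future}

\paragraph{Attrition and conditioning.}
Assumption~1 lets the learner reach any earlier unit, and assumes that an interview does not affect later answers. Real panels violate both \citep{okubo2026}. Attrition grows with the gap, and the long gaps are essential to our design.

\paragraph{Inherited designs.}
We optimize the design, while an analyst is often handed one. The minimax risk for a given rotation schedule, or for a limited number of distinct gaps, is not determined here. We have also not evaluated the score on data.

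\paragraph{The cost of tuning.}
Theorem~\ref{thm:adaptive} spreads the re-interviews evenly over the levels and pays logarithmic factors. Churn can be observed, so a design that moves its budget as it learns might pay less. We also do not know whether Theorem~\ref{thm:convex} holds for bounded $B$.

\clearpage
\appendix

\section{Notation Summary}\label{app:notation}

\begin{table}[H]
\centering
\caption{Notation.}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}cl@{}}
\toprule
\textbf{Symbol} & \textbf{Description} \\
\midrule
$T,\; m$ & Length of the record, and the integer with $T/4 < 2^m \le T/2$ \\
$B,\; b$ & Interviews per period, and slots per period, $b = \lfloor B/3 \rfloor$ \\
$L,\; \alpha,\; G$ & Drift constant, drift exponent, and churn bound \\
$D(k)$ & Bound on drift over $k$ periods, $Lk^\alpha \wedge G(k)$ \\
$R_t,\; \bar R_j$ & Risk in period $t$, and its average over the last $2^j$ periods \\
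$\mathcal{E}_t,\; \mathfrak{M}$ & Excess deployment risk and minimax risk \\
$i,\; q_j$ & Base level, and probability of a re-interview at gap $2^j$ \\
$\xi_{s,u},\; W_{s,u}$ & Slot score, and the slot's weight if its unit has changed \\
$a_j,\; \Sigma_i,\; I_i$ & $G(2^j)/2^j$, \; $\sum_{j=i}^{m-1}\sqrt{a_j}$, \; and $2^{-m/2} + \Sigma_i$ \\
$\Phi$ & The rate \eqref{eq:phi} \\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of Theorem~\ref{thm:upper} (Upper Bound)}\label{app:upper}

\begin{proof}
Write $\|\cdot\|$ for the supremum over $\F$. Since $\hat f_t$ minimizes the score,
\[
    \mathcal{E}_t \le 2\|\CV_t - R_{t+1}\| \le 2\|\bar R_i - R_{t+1}\| + 2\|\CV_t - \bar R_i\|.
\]
Each period in $\bar R_i$ is within $2^i$ of $t+1$, so $\|\bar R_i - R_{t+1}\| \le D(2^i)$.

By Lemma~\ref{lem:score}(a) and (b), $\CV_t - \bar R_i$ is a centered sum of independent terms. Symmetrization, with independent signs $\varepsilon_{s,u}$, gives
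\[
    \E\|\CV_t - \bar R_i\| \le \frac{2}{b2^m}\, \E\Bigl\| \sum_{s,u} \varepsilon_{s,u}\, \xi_{s,u} \Bigr\|.
\]
Condition on the data and split the sum into three. The first is over the $Z^\circ_{s,u}$ with weights $1$, and the others are over the $Z^+_{s,u}$ and the $Z^-_{s,u}$ with weights $W_{s,u}$. Apply Assumption~5 to each, and then Jensen's inequality. Our choice of $q_j$ gives $\sum_j a_j/q_j = \Sigma_i^2$, so by Lemma~\ref{lem:score}(c),
\[
    \E\Bigl\| \sum_{s,u} \varepsilon_{s,u}\, \xi_{s,u} \Bigr\|
    \le C_\F \Bigl( \sqrt{b2^m} + 2\sqrt{b\,4^{m-1}\Sigma_i^2} \Bigr)
    = C_\F \sqrt{b}\; 2^m I_i.
\]
Hence $\E\|\CV_t - \bar R_i\| \le 2C_\F I_i/\sqrt{b}$, which gives \eqref{eq:upper}.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax} (Minimax Rate)}\label{app:lower}

The upper bound follows from Theorem~\ref{thm:upper}, with $C_\F = C\sqrt{d}$, $b \ge B/5$, and $\mathcal{E}_t \le 1$. The rest of this section proves the lower bounds. Write $v = d/B$.

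\subsection{Reduction to Information About Signs}

Labels are $\pm 1$. In every population below, a unit's feature $X$ is uniform on $d$ points shattered by $\F$ and never changes. Write $\mu_x(t) = \E[Y_t \mid X = x]$. Then
\begin{equation}\label{eq:excess}
    \dTV(P_t, P_{t'}) = \frac{1}{2d}\sum_x |\mu_x(t) - \mu_x(t')|,
    \qquad
    \mathcal{E}_{t-1} = \frac{1}{2d}\sum_x \bigl( |\mu_x(t)| - \hat f_{t-1}(x)\mu_x(t) \bigr).
\end{equation}
The populations are indexed by an array $\sigma$ of signs, which we draw independently and uniformly. Fix a procedure. Its \emph{transcript} consists of its random seed and the results of all interviews in periods $1, \ldots, T$. We may let an interview record more about a unit than $Z_t$, since the procedure is free to ignore the rest. Let $Q_\sigma$ be the law of the transcript. For an index $(x, \lambda)$ of the array, let $\KL_{x,\lambda}$ be the average over $\sigma$ of the Kullback--Leibler divergence from $Q_\sigma$ to the law with that one sign flipped.

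\begin{lemma}[Orthogonal signs]\label{lem:signs}
Let $\mathcal{U}$ be a set of periods in $[T/2 + 1,\, T+1]$. Suppose that $\mu_x(t) = \sum_\lambda \sigma_{x,\lambda}\, \phi_\lambda(t)$ for $t \in \mathcal{U}$, where the $\phi_\lambda$ are orthogonal in $\ell_2(\mathcal{U})$. Then
\[
    \max_\sigma \max_{T/2 \le t \le T} \E[\mathcal{E}_t \mid \sigma]
    \;\ge\; \frac{1}{2d|\mathcal{U}|} \sum_{x}\sum_{t \in \mathcal{U}} \E|\mu_x(t)|
    \;-\; \frac12 \Bigl( \frac{1}{d|\mathcal{U}|} \sum_{x,\lambda} \|\phi_\lambda\|_2^2\, \KL_{x,\lambda} \Bigr)^{1/2}.
\]
This also holds if $\hat f_t(x)$ takes values in $[-1,1]$ and $\mathcal{E}_t$ is given by \eqref{eq:excess}.
\end{lemma}

\begin{proof}
Let $\hat\sigma_{x,\lambda}$ and $\hat\mu_x(t)$ be the posterior means given the transcript. Then $\E[\hat f_{t-1}(x)\mu_x(t)] = \E[\hat f_{t-1}(x)\hat\mu_x(t)] \le \E|\hat\mu_x(t)|$. Average \eqref{eq:excess} over $\sigma$ and $t \in \mathcal{U}$, and apply Cauchy--Schwarz to the average of $|\hat\mu_x(t)|$. By orthogonality, $\sum_{t \in \mathcal{U}} \hat\mu_x(t)^2 = \sum_\lambda \|\phi_\lambda\|_2^2\, \hat\sigma_{x,\lambda}^2$. So it suffices to show that $\E[\hat\sigma_{x,\lambda}^2] \le \KL_{x,\lambda}$.

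Conditioning also on the other signs can only increase the second moment of the posterior mean. Given those signs, let $p_+$ and $p_-$ be the densities of the transcript for the two values of $\sigma_{x,\lambda}$. The second moment is then
\[
    \frac12 \int \frac{(p_+ - p_-)^2}{p_+ + p_-} \;\le\; \frac12 \int (p_+ - p_-)\log\frac{p_+}{p_-}.
\]
The right side is the mean of the two divergences, and its average over the other signs is $\KL_{x,\lambda}$.
\end{proof}

We bound $\KL_{x,\lambda}$ by the chain rule. The choice of the next unit is a function of the transcript so far, so it contributes nothing. Hence $\KL_{x,\lambda}$ is the expected sum, over the interviews, of the divergence between the two conditional laws of the answer. Only interviews of units with $X = x$ contribute. The expectation is under the same joint law of $\sigma$ and the transcript for every $(x, \lambda)$, so we may sum over $(x,\lambda)$ one interview at a time.

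\subsection{One Time Scale}

\begin{lemma}[One scale]\label{lem:one}
For every integer $1 \le k \le T$, with $1/0 = \infty$,
\[
    \mathfrak{M} \ge \frac{1}{20}\Bigl( 1 \wedge \sqrt{v/T} \Bigr)
    \qquad\text{and}\qquad
    \mathfrak{M} \ge \frac{1}{20}\Bigl( D(k) \wedge \sqrt{vG(k)/(k-1)} \Bigr).
\]
A procedure that never interviews a unit twice has worst-case risk at least $\frac{1}{20}\bigl(D(k) \wedge \sqrt{v/k}\bigr)$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:signs} with $\mathcal{U} = \{T+1\}$, one sign $\sigma_x$ for each point, and $\mu_x(T+1) = \epsilon\sigma_x$. It gives risk at least $\epsilon/4$ whenever $\sum_x \KL_x \le d/4$. The divergence between labels with means $\theta$ and $-\theta$ is at most $6\theta^2$ for $|\theta| \le 1/2$.

For the first bound, let each unit have a constant label with mean $\epsilon\sigma_X$, where $\epsilon = \frac15(1 \wedge \sqrt{v/T})$. There is no drift or churn, and $\sum_x \KL_x \le 6\epsilon^2 BT \le d/4$.

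For the second, let $p = G(k)$, $\epsilon = \frac15\bigl(D(k) \wedge \sqrt{vp/(k-1)}\bigr)$, and $\theta = \epsilon/p \le 1/5$. Each unit starts with a uniform label. Independently, with probability $p$, it is a mover. A mover switches, at a uniform date in $\{T+2-k, \ldots, T+1\}$, to a fresh label with mean $\theta\sigma_X$, and keeps it. Over a gap $g$ the churn is at most $p\,(1 \wedge g/k) \le G(g)$, and the drift is at most $\epsilon\,(1 \wedge g/k) \le Lg^\alpha$.

Let each interview also record whether the unit has switched. The law of an answer depends on $\sigma$ only through the label shown when a switch is first seen. A unit not yet known to have switched is a mover with conditional probability at most $p$, and at most $B(k-1)$ interviews take place from period $T+2-k$ on. So $\sum_x \KL_x \le 6\theta^2 pB(k-1) \le d/4$.

For the last claim, use the same population with $\epsilon = \frac15(D(k) \wedge \sqrt{v/k})$, and record only $Z_t$. Every interview is of a new unit. Its mean label is zero before period $T+2-k$ and at most $\epsilon$ in size afterward. So $\sum_x \KL_x \le 6\epsilon^2 Bk \le d/4$.
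\end{proof}

\subsection{Many Time Scales}

\begin{lemma}[Many scales]\label{lem:many}
For every $0 \le i < m$, \; $\mathfrak{M} \ge c\,\alpha\, \bigl(D(2^i) \wedge \sqrt{v}\,\Sigma_i\bigr)$.
\end{lemma}

\begin{proof}
If $\Sigma_i \le 14\sqrt{a_i}$, the claim follows from Lemma~\ref{lem:one} with $k = 2^i$. So assume $\Sigma_i > 14\sqrt{a_i}$. Put $\epsilon = D(2^i) \wedge \sqrt{v}\,\Sigma_i$ and $\kappa = 10^{-5}\alpha$.

\begin{itemize}
\item \emph{The scales.}
Let $E$ be the set of even $j$ with $i + 2 \le j < m$. At most three indices in $\{i, \ldots, m-1\}$ precede $E$, and each later odd index directly follows an element of $E$. Since the $a_j$ are nonincreasing, $\sum_{j \in E}\sqrt{a_j} \ge (\Sigma_i - 3\sqrt{a_i})/2$.

For integers $l \ge 0$, let $r_l = 4^{-l}a_i$ and $E_l = \{j \in E : r_l/4 < a_j \le r_l\}$. The nonempty $E_l$ split $E$ into runs of consecutive even integers, in increasing order of $l$. For each nonempty run let
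\[
    \tau_l = 2^{\max E_l}, \qquad \mathcal{J}_l = \{j \in E_l : 2^j \le 4^{-l}\tau_l\}.
\]
This removes at most $l$ indices from $E_l$. Over all runs, the sum of $\sqrt{a_j}$ drops by at most $\sum_l l\,2^{-l}\sqrt{a_i} = 2\sqrt{a_i}$. With $\mathcal{J} = \bigcup_l \mathcal{J}_l$,
\begin{equation}\label{eq:Sigma}
    \Sigma := \sum_{j \in \mathcal{J}} \sqrt{a_j} \;\ge\; \frac{\Sigma_i - 7\sqrt{a_i}}{2} \;\ge\; \frac{\Sigma_i}{4},
    \qquad
    \sum_l \sum_{j \in \mathcal{J}_l} \frac{2^j}{\tau_l} \;\le\; \sum_{l \ge 0} \frac43\, 4^{-l} = \frac{16}{9}.
\end{equation}
From now on $l$ ranges over the values with $\mathcal{J}_l$ nonempty. Let $j_l = \min \mathcal{J}_l$ and $\pi_l = r_l\tau_l/32$. Since $G(\tau_l)/\tau_l > r_l/4$, we have $\pi_l < G(\tau_l)/8$. For $l' < l$ we have $\tau_{l'} < 2^{j_l}$, so
\[
    \pi_{l'} < G(2^{j_l})/8 \le r_l 2^{j_l}/8 \le 4^{1-l}\pi_l.
\]
There are at most $l$ such $l'$, and $l\,4^{1-l} \le 1$. Hence
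\begin{equation}\label{eq:pi}
    \sum_{l' \le l} \pi_{l'} \;\le\; 2\pi_l \;\le\; G(\tau_l)/4,
    \qquad
    c_l := \prod_{l' < l}(1 - \pi_{l'}) \in [3/4,\, 1].
\end{equation}

\item \emph{The mean labels.}
Let $\psi$ vanish outside $[0,1]$, take the values $0, -\frac12, 1, -\frac12, 0$ at $0, \frac14, \frac12, \frac34, 1$, and be affine in between. Then $|\psi| \le 1$, $\psi$ is $6$-Lipschitz and symmetric about $\frac12$, $\int\psi = 0$, and $\int\psi^2 = \frac16$. Let $t_0 = T + 1 - 2^m$ and $\mathcal{U} = \{t_0 + 1, \ldots, T+1\}$. For $j \in \mathcal{J}$ and integers $0 \le n < 2^{m-j}$, put
\[
    \psi_{j,n}(t) = \psi\bigl( (t - t_0)2^{-j} - n \bigr).
\]
The knots of $\psi_{j,n}$ are integers, since $j \ge 2$. So its sum over the integers equals its integral, which is zero, and by symmetry it is orthogonal to every affine function. Bumps of the same scale do not overlap. Different scales in $\mathcal{J}$ differ by a factor of at least $4$, so a longer bump is affine on the support of a shorter one. The $\psi_{j,n}$ are therefore orthogonal in $\ell_2(\mathcal{U})$. As $\psi_{j,n}^2$ is convex between consecutive integers, its sum is at least its integral, and
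\[
    2^j/6 \le \|\psi_{j,n}\|_2^2 \le 2^j.
\]
Define $\eta_j > 0$ by $\eta_j^2 = \kappa^2\epsilon^2\sqrt{a_j}/\Sigma$, so that $\sum_{j \in \mathcal{J}}\eta_j^2 = \kappa^2\epsilon^2$ and $\eta_j \le \kappa\epsilon$. Let
\[
    \mu^l_x(t) = \sum_{j \in \mathcal{J}_l} \sum_n \sigma_{x,j,n}\, \eta_j\, \psi_{j,n}(t),
    \qquad
    \mu_x = \sum_l \mu^l_x.
\]
For each $j$, the function $\sum_n \sigma_{x,j,n}\psi_{j,n}$ is bounded by $1$ and is $6 \cdot 2^{-j}$-Lipschitz. Also $\epsilon \le G(2^i) \le G(2^{j_l}) \le r_l2^{j_l}$ and $2^{j_l}|\mathcal{J}_l| \le \tau_l$. It follows that
\begin{equation}\label{eq:size}
    |\mu^l_x(t)| \le \kappa\epsilon|\mathcal{J}_l| \le \kappa r_l\tau_l,
    \qquad
    |\mu^l_x(t) - \mu^l_x(t-1)| \le 8\kappa\epsilon\,2^{-j_l} \le 8\kappa r_l.
\end{equation}

\item \emph{The population.}
A unit with $X = x$ carries a uniform sign that never changes and, for each $l$, a Markov chain $A^l_t \in \{-1, 0, 1\}$. These are all independent. Let $\nu_l(\beta)$ be the law on $\{-1,0,1\}$ with mass $1 - \pi_l$ at $0$ and mean $\beta$. The chain starts from $\nu_l(0)$. In each period $t \ge 2$, with probability $1/\tau_l$, it is refreshed by an independent draw from $\nu_l(\beta_t)$, where
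\[
    \beta_t = \frac{\mu^l_x(t-1) + \tau_l\bigl(\mu^l_x(t) - \mu^l_x(t-1)\bigr)}{c_l}.
\]
Otherwise it stays put. By \eqref{eq:pi} and \eqref{eq:size}, $|\beta_t| \le 12\kappa r_l\tau_l = 384\kappa\pi_l \le \pi_l/2$. So $\nu_l(\beta_t)$ exists and has mass at least $\pi_l/4$ at each of $\pm 1$. By induction from $\mu^l_x(1) = 0$,
\[
    P(A^l_t \ne 0) = \pi_l, \qquad \E[A^l_t \mid X = x] = \mu^l_x(t)/c_l.
\]
The label $Y_t$ is the nonzero $A^l_t$ with the smallest $l$, or the fixed sign if all the chains are at $0$. By independence, its mean given $X = x$ is $\sum_l c_l \cdot \mu^l_x(t)/c_l = \mu_x(t)$.

\item \emph{Drift and churn.}
By \eqref{eq:excess}, the drift over a gap $g$ is at most
\[
    3\kappa\epsilon \sum_{j \ge i} \bigl(1 \wedge g2^{-j}\bigr)
    \le 3\kappa\epsilon \sum_{j \ge i} (g2^{-j})^\alpha
    = \frac{3\kappa}{1 - 2^{-\alpha}} \cdot \frac{\epsilon}{2^{i\alpha}}\, g^\alpha
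    \le Lg^\alpha,
\]
since $1 - 2^{-\alpha} \ge \alpha/2$ and $\epsilon \le L2^{i\alpha}$.

Chain $l$ can differ across the gap only if it is refreshed and is nonzero at one of the two ends. So the churn is at most $\sum_l 2\pi_l(1 \wedge g/\tau_l)$. By \eqref{eq:pi}, the terms with $\tau_l \le g$ sum to at most $G(g)/2$. If $l_0$ is the first $l$ with $\tau_l > g$, the others sum to at most
\[
    \frac{g}{16}\sum_{l \ge l_0} r_l \le \frac{g\,r_{l_0}}{12} \le \frac{g\,G(\tau_{l_0})}{3\tau_{l_0}} \le \frac{G(g)}{3}.
\]
So Assumptions~2 and~3 hold for every $\sigma$.

\item \emph{The information in one interview.}
Let each interview record $X$, the fixed sign, and the current states of all the chains. A repeat within the same period reveals nothing. Consider an interview in period $t$ of a unit with $X = x$ that was last seen $g \ge 1$ periods earlier, and put $\rho_l = (1 - 1/\tau_l)^g$. For a first interview put $\rho_l = 0$.

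The units are independent and the chains are Markov. So given the transcript so far, the chains of this unit are independent. Chain $l$ is at its last recorded value with probability $\rho_l$, and otherwise follows a mixture of laws $\nu_l(\beta)$ with $|\beta| \le \pi_l/2$. Its conditional mass at $0$ does not depend on $\sigma$, and its mass at each of $\pm 1$ is at least $(1 - \rho_l)\pi_l/4$. Its conditional mean is
\[
    \rho_l A^l_{t-g} + \bigl(\mu^l_x(t) - \rho_l\,\mu^l_x(t-g)\bigr)/c_l.
\]
For $j \in \mathcal{J}_l$, put $h_{j,n} = \psi_{j,n}(t) - \rho_l\,\psi_{j,n}(t-g)$. Flipping $\sigma_{x,j,n}$ affects only chain $l$, and moves mass $\eta_j|h_{j,n}|/c_l$ between $1$ and $-1$. The divergence is at most the $\chi^2$ divergence, which is at most $15\eta_j^2h_{j,n}^2/((1 - \rho_l)\pi_l)$.

Lemma~\ref{lem:signs} weights this divergence by $\|\eta_j\psi_{j,n}\|_2^2 \le \eta_j^2 2^j$. We have $\eta_j^4 \le \kappa^4\epsilon^4 r_l/\Sigma^2$ and $r_l/\pi_l = 32/\tau_l$. So the weighted sum over all $(j,n)$ for this interview is at most
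\begin{equation}\label{eq:Gamma}
    \frac{480\,\kappa^4\epsilon^4}{\Sigma^2} \sum_l \sum_{j \in \mathcal{J}_l} \Gamma_j,
    \qquad
    \Gamma_j = \frac{2^j \sum_n h_{j,n}^2}{(1 - \rho_l)\tau_l}.
\end{equation}
For each $j$, at most two of the $h_{j,n}$ are nonzero. For a first interview, or if $g \ge \tau_l$, we have $1 - \rho_l \ge 1/2$ and $|h_{j,n}| \le 2$, so $\Gamma_j \le 16 \cdot 2^j/\tau_l$. If $g < \tau_l$, then $(1 - \rho_l)\tau_l \ge g/2$ and $|h_{j,n}| \le 6(1 \wedge g2^{-j}) + (1 - \rho_l)$, so
\[
    \Gamma_j \le 288\Bigl(\frac{2^j}{g} \wedge \frac{g}{2^j}\Bigr) + \frac{4 \cdot 2^j}{\tau_l}.
\]
The minima in brackets sum to at most $8/3$ over even $j$. With \eqref{eq:Sigma},
\[
    \sum_l\sum_{j \in \mathcal{J}_l}\Gamma_j \le 288 \cdot \frac83 + 16 \cdot \frac{16}{9} < 800.
\]
This holds whichever unit and gap the design has chosen.

\item \emph{Sum.}
There are at most $BT < 4B|\mathcal{U}|$ interviews, and $\epsilon^2 \le 16v\Sigma^2$ by \eqref{eq:Sigma}. So \eqref{eq:Gamma} gives
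\[
    \frac{1}{d|\mathcal{U}|} \sum_{x,j,n} \|\eta_j\psi_{j,n}\|_2^2\, \KL_{x,j,n}
    \le \frac{4}{v} \cdot 480 \cdot 800 \cdot \frac{\kappa^4\epsilon^4}{\Sigma^2}
    \le (5000\,\kappa^2\epsilon)^2.
\]
The second moment $\E[\mu_x(t)^2]$ is at most $\kappa^2\epsilon^2$ for each $t$, and its average over $\mathcal{U}$ is at least $\kappa^2\epsilon^2/6$. By Khintchine's inequality,
\[
    \E|\mu_x(t)| \ge \sqrt{\E[\mu_x(t)^2]/2} \ge \frac{\E[\mu_x(t)^2]}{\sqrt2\,\kappa\epsilon},
\]
and the average of this over $\mathcal{U}$ is at least $\kappa\epsilon/9$. Since $5000\kappa \le 1/20$, Lemma~\ref{lem:signs} gives $\mathfrak{M} \ge \frac12(\frac19 - \frac1{20})\kappa\epsilon \ge \kappa\epsilon/40$. \qedhere
\end{itemize}
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $i$ be the smallest index in $\{0, \ldots, m\}$ with $D(2^i) \ge \sqrt{v}\,\Sigma_i$. It exists because $\Sigma_m = 0$. Since $2^{-m} < 4/T$,
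\[
    \Phi(v) \le 2\bigl(1 \wedge \sqrt{v/T}\bigr) + 2D(2^i).
\]
By Lemma~\ref{lem:one}, the first term is at most $40\,\mathfrak{M}$. If $i = 0$, so is the second, by the same lemma with $k = 1$. If $i \ge 1$, then $D(2^{i-1}) < \sqrt{v}\,\Sigma_{i-1}$, and Lemma~\ref{lem:many} gives $\mathfrak{M} \ge c\alpha D(2^{i-1}) \ge c\alpha D(2^i)/2$. This proves \eqref{eq:minimax}. The claim about procedures without re-interviews is the last part of Lemma~\ref{lem:one}.
\end{proof}

\section{Proof of Theorem~\ref{thm:adaptive} (Unknown Drift and Churn)}\label{app:adaptive}

We use the following form of Talagrand's inequality \citep[Theorem~1.1]{klein2005}. Let $S$ be the supremum, over a countable class, of sums of independent centered terms in $[-1,1]$, which need not be identically distributed. Let $\varsigma^2$ bound the variance of each sum. Then for all $y > 0$,
\[
    P(S \ge \E S + y) \le \exp\Bigl( -\frac{y^2}{2(\varsigma^2 + 2\E S) + 3y} \Bigr).
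\]

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $\delta' = \delta/(3(m+1))$ and $\bar N_j = \E[N_j]$.

\begin{itemize}
\item \emph{Each level.}
By Lemma~\ref{lem:score}(a), $U_j(f)$ is a sum of independent terms in $[-1,1]$, one for each slot in its window. A term is zero unless it is counted in $N_j$, so the variance is at most $\bar N_j$. Symmetrization and Assumption~5, as in Appendix~\ref{app:upper}, give $\E\|U_j - \E U_j\| \le 4C_\F\sqrt{\bar N_j}$. Apply Talagrand's inequality to the centered terms, divided by $2$ and taken with both signs. With probability at least $1 - \delta'$,
\[
    \|U_j - \E U_j\| \le C\sqrt{\Lambda(\bar N_j + \Lambda)}.
\]
The count $N_j$ is a sum of independent indicators. By Bernstein's inequality, $|N_j - \bar N_j| \le \bar N_j/2 + 2\Lambda$ with probability at least $1 - 2\delta'$. In that case $N_j + \Lambda$ and $\bar N_j + \Lambda$ are within a factor of $5$. With probability at least $1 - \delta$, both bounds hold for all $j \le m$, and we work on this event.

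\item \emph{The widths.}
By the telescoping in Lemma~\ref{lem:score}(b), $\CV^{(i)}$ has mean $\bar R_i$. So for $C_0$ large enough, $\|\CV^{(i)} - \bar R_i\| \le V_i$ for every $i$. Since $\bar R_0 = R_t$, this proves the first claim.

Now let Assumptions~2 and~3 hold with some $(L, \alpha, G)$, and put $v = m\Lambda/b$. For $j < m$ we have $\bar N_j \le b2^jG(2^j)/m$, and $\sum_{j \ge i}\gamma_j \le m/(b2^i)$. Therefore
\[
    V_i \le C\bigl(\sqrt{v}\,I_i + v2^{-i}\bigr),
    \qquad
    \|\CV^{(i)} - R_{t+1}\| \le D(2^i) + V_i.
\]

\item \emph{The selected level.}
This step follows \citet{han2024}. Write $V_i + M_i$ for the criterion that $\hat\imath$ minimizes. By the last display $M_i \le 2D(2^i)$, so $V_{\hat\imath} + M_{\hat\imath} \le V_i + 2D(2^i)$ for every $i$. If $i \le \hat\imath$, then
\[
    \|\CV^{(\hat\imath)} - R_{t+1}\| \le (M_{\hat\imath} + V_{\hat\imath} + V_i) + (D(2^i) + V_i) \le 3\bigl(D(2^i) + V_i\bigr).
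\]
If $i > \hat\imath$, the left side is at most $D(2^{\hat\imath}) + V_{\hat\imath} \le 3D(2^i) + V_i$. Hence
\[
    \mathcal{E}_t \le C\min_{0 \le i \le m}\bigl\{ D(2^i) + \sqrt{v}\,I_i + v2^{-i} \bigr\}.
\]

\item \emph{The extra term.}
Let $\epsilon = \Phi(v)$. If $\epsilon = 1$ there is nothing to prove. Otherwise let $i$ attain the minimum in \eqref{eq:phi}. If $v2^{-i} \le \epsilon$, we are done. If not, note that $v2^{-m} \le \epsilon^2 \le \epsilon$. So $i < m$, and there is a smallest $i' \in \{i+1, \ldots, m\}$ with $v2^{-i'} \le \epsilon$. Then $2^{i'} < 2v/\epsilon$ and $va_i \le \epsilon^2$, so
\[
    D(2^{i'}) \le G(2^{i'}) \le a_i2^{i'} \le 2\epsilon.
\]
Since $I_{i'} \le I_i$, the expression in braces at $i'$ is at most $4\epsilon$. \qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{thm:convex} (Convex Losses)}\label{app:convex}

\begin{proof}
Fix a measurable choice of subgradient $\nabla\ell(f,z)$, with norm at most $1$. Let $n = \lfloor b/8 \rfloor 2^m$, $M = 2^{m/2}I_i$, and $\gamma = 1/(M\sqrt{n})$. Start at $f_1 = 0$. At step $r = 1, \ldots, n$, draw a period $s$ uniformly from $\{t - 2^m + 1, \ldots, t\}$, take the first unused slot $(s,u)$, and compute
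\[
    g_r = \nabla\ell(f_r, Z^\circ_{s,u}) + W_{s,u}\bigl(\nabla\ell(f_r, Z^+_{s,u}) - \nabla\ell(f_r, Z^-_{s,u})\bigr).
\]
Let $f_{r+1}$ be the projection of $f_r - \gamma g_r$ onto $\F$. Output the average $\bar f$ of $f_1, \ldots, f_n$, or $0$ if some period runs out of slots.

\begin{itemize}
\item \emph{Unlimited slots.}
First suppose that every period has infinitely many slots. By Lemma~\ref{lem:score}(a), each step then uses data independent of the earlier steps. The computation in Lemma~\ref{lem:score}(b), applied to $\nabla\ell(f_r, \cdot)$, shows that the conditional mean of $g_r$ is a subgradient of $\bar R_i$ at $f_r$. Also $\|g_r\|_2 \le 1 + 2W_{s,u}$. For uniform $s$, Lemma~\ref{lem:score}(c) gives $\E[W_{s,u}^2] \le 2^m\Sigma_i^2/4$, so
\[
    \E\|g_r\|_2^2 \le (1 + 2^{m/2}\Sigma_i)^2 = M^2.
\]
Let $f^\star$ minimize $R_{t+1}$. As in \citet{nemirovski2009}, sum the inequalities
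\[
    \|f_{r+1} - f^\star\|_2^2 \le \|f_r - f^\star\|_2^2 - 2\gamma\langle g_r,\, f_r - f^\star\rangle + \gamma^2\|g_r\|_2^2,
\]
take expectations, and use convexity. This gives
\[
    \E[\bar R_i(\bar f)] - \bar R_i(f^\star) \le \frac{1}{2\gamma n} + \frac{\gamma M^2}{2} = \frac{M}{\sqrt{n}} \le \frac{4I_i}{\sqrt{b}}.
\]
The difference $\ell(\bar f, z) - \ell(f^\star, z)$ lies in $[-2,2]$, so replacing $\bar R_i$ by $R_{t+1}$ costs at most $4D(2^i)$.

\item \emph{Running out of slots.}
The actual run agrees with the one above unless some period is drawn more than $b$ times. Each count is binomial with mean at most $b/8$, so this has probability at most $2^m(e/8)^b \le 2^me^{-b}$. Since $b \ge 3\log T$ and $e^{b/2} \ge \sqrt{b}$, this is at most $2^{-m/2}/\sqrt{b} \le I_i/\sqrt{b}$. The excess risk is always at most $2$, so this event adds at most $2I_i/\sqrt{b}$. The upper bounds follow.

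\item \emph{Lower bound.}
Take $z = y \in \{-1, 1\}$ and $\ell(f, y) = (1 - y\langle f, e_1\rangle)/2$. The excess risk is then \eqref{eq:excess} with $d = 1$ and a prediction in $[-1,1]$. Lemma~\ref{lem:signs} covers such predictions, so the proof in Appendix~\ref{app:lower} gives $\mathfrak{M} \ge c\,\alpha\,\Phi(1/B)$. \qedhere
\end{itemize}
\end{proof}

\end{document}
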